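# How Many Duplicate Accounts Can a Password Frequency List Hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence bounds of Blocki and Liu on a password guessing curve assume that the records in a dataset are independent samples. Their linear program also checks this assumption, since duplicated records can make it infeasible. We determine how far this check can be improved. We consider a Poisson number of users with mean $N\to\infty$, each of whom independently registers a second account with the same password with probability $\rho$, and tests that see only the frequency list. If passwords follow CDF-Zipf's law with support size proportional to $N$, then detection has a sharp threshold at
$$\rho^*=\frac{2}{3\pi}\sqrt{\frac{Np_{\min}}{\ln N}},$$
where $p_{\min}$ is the smallest password probability. For fixed $\epsilon>0$, a version of the linear program with more constraints and a finer mesh detects every rate above $(1+\epsilon)\rho^*$. Below $(1-\epsilon)\rho^*$, no test that is valid for all independent samples does asymptotically better than ignoring the data. Thus order $N/\sqrt{\ln N}$ duplicates can be invisible. If the law is only assumed for probabilities above $b/N$, with $b$ constant, then rates up to $\exp(-(1+\epsilon)\sqrt{b\ln N})$ remain invisible whatever the rarer passwords look like. This exponent is optimal.

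## I. Introduction

An organization that wants to tune its password defenses needs to know $\lambda_G$, the total probability of the $G$ most popular passwords. Blocki and Liu [1] showed how to bound $\lambda_G$ with high confidence from a frequency list, which says how many passwords occur once, twice, and so on. They assume nothing about the shape of the password distribution, but they do assume that the records are independent and identically distributed (iid). This fails when a user opens two accounts with one password. An analyst who holds only an anonymized list, such as the Yahoo! corpus [3], cannot look for repeated e-mail addresses.

Blocki and Liu observed that the list itself can expose the problem. Their linear program (LP) searches for a distribution that explains the observed frequencies. It finds none for the LinkedIn corpus, which has about 8% more records than e-mail addresses. It is feasible for the eight datasets that they go on to analyze. They count this as evidence for independence, while cautioning that some dependent datasets may pass.

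How strong is that evidence? Sampling noise in the list is of order $\sqrt N$, so one might hope that a good enough test would notice any substantially larger number of duplicates. We ask how many duplicates can pass the LP, and whether a different test could do better.

### A. Our Contributions

Our results are asymptotic. They concern tests on the frequency list in the duplication model of Section II.

**A Sharp Threshold.** For CDF-Zipf distributions with support size proportional to $N$, the smallest detectable duplication rate is $(1+o(1))\rho^*$ (Theorem 1). The impossibility result covers tests that are told the password distribution and the suspected rate. The matching test is an LP that is told neither. Only two features of Zipf's law are used: the probabilities are spread out, and the smallest is of order $1/N$.

**Arbitrary Rare Passwords.** Little is known about the rarest passwords, so we also allow any distribution below probability $b/N$. Then $N^{1-o(1)}$ duplicates are still undetectable (Theorem 2). Our exponent is attained when a constant fraction of users choose long random passwords and all other passwords have probability at least $b/N$.

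**Consequences.** For the same CDF-Zipf distributions, an LP with a fixed number of frequency constraints, as used in [1], misses a constant duplication rate. The check can therefore be improved from a constant rate to order $1/\sqrt{\ln N}$, and no further. Undetectable duplicates can also make the passwords look weaker than they are (Section IV).

### B. Related Work

**Testing Independence:** Besides [1], the closest work is by Hutter [2]. He tests exchangeable data for independence using frequency counts, relying on the smoothness of Poisson mixtures, and evaluates the tests on synthetic data. We know of no earlier detection threshold for this problem, even up to constant factors.

**Estimating the Unseen:** Valiant and Valiant [5] and Wu and Yang [6] prove lower bounds by constructing two iid sources with similar frequency lists. Here one source is fixed and is not iid. We borrow the combination of convex duality and complex analysis from Moitra and Saks [7] and Polyanskiy and Wu [8]. Our comparison of frequency lists uses smoothing in the spirit of Roos [9] and [5].

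**Classical Tools:** Kemp and Kemp [10] observed that Poisson counts with doubled events are formally Poisson mixtures with a normal mixing law. The functions $\cos(\sigma\sqrt{x-t})$ used below are the classical entire analogues of Chebyshev polynomials. Our constant comes from an endpoint calculation of the kind used for weighted polynomials [11].

## II. Duplication Model and Notation

### A. Notation

The password distribution $\mathcal P$ has finite support and probabilities $p_1\ge p_2\ge\cdots$. We write $L=\ln N$ and call $x_i=Np_i$ the *intensity* of password $i$. Password $i$ occurs $Y_i$ times in the dataset. The frequency list is $(F_k)_{k\ge1}$, where $F_k=|\{i:Y_i=k\}|$, and $n=\sum_k kF_k$ is the number of records.

Let $\mathrm{bpdf}(k,n,p)=\binom nk p^k(1-p)^{n-k}$ and $\mathrm{poi}(k,x)=e^{-x}x^k/k!$. We use the latter for complex $x$, where
$$\sum_{k\ge0}|\mathrm{poi}(k,x)|=e^{|x|-\operatorname{Re}x}=e^{2(\operatorname{Im}\sqrt x)^2}.\tag{1}$$
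For a finite measure $\nu$ on $[0,\infty)$, we write $|\nu|$ for its mass and $\mathrm{Poi}(\nu)$ for the sequence $\int\mathrm{poi}(k,x)\,d\nu(x)$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

### B. Duplication Model

The number of users is Poisson with mean $N$. Each user independently draws a password from $\mathcal P$, and contributes two copies of it with probability $\rho$ and one copy otherwise. The counts are therefore independent, with
$$Y_i=A_i+2B_i,$$
where $A_i$ and $B_i$ are independent Poisson variables with means $(1-\rho)x_i$ and $\rho x_i$. Let $\pi_i$ be the law of $Y_i$.

A *test* reads the frequency list and accepts or rejects, possibly at random. It is *$\delta$-sound* if, for every $n$ and every distribution, it rejects $n$ iid samples with probability at most $\delta$.

### C. Password Distributions

Both $\mathcal P$ and $\rho$ may depend on $N$. Throughout, $b=b_N$ converges to a positive finite limit, and $N$ is sufficiently large. Positive constants $c,C$ may change between lines, but never depend on $N$ or $\rho$.

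**Definition 1.** $\mathcal P$ is *spread above $b$* if, for some constant $C_0$, every interval of length $N^{-1/2}$ in $[b,2L^5]$ contains at least $\sqrt N/L^{C_0}$ intensities. It has *floor $b$* if every intensity is at least $b$.

In the first case, every subinterval of length $\ell\ge N^{-1/2}$ contains at least $\ell N/(2L^{C_0})$ intensities. For any $\mathcal P$, at most $N/b$ intensities are $b$ or larger.

By a *CDF-Zipf distribution* [4] we mean one with $\lambda_G=(G/K)^r$ for $G\le K$, where $r\in(0,1)$ is fixed and $K/N$ has a positive finite limit. Here
$$x_G=\frac{rN}{K}\int_{G-1}^G(t/K)^{r-1}\,dt.$$
We have $x_1>2L^5$. If $x_{G+1}\le2L^5$, then $G\ge K/L^C$, and hence $x_G-x_{G+1}\le L^C/N$. So this distribution is spread above $b=Np_{\min}$ and has floor $b$.

## III. Upper and Lower Bounds on the Detectable Rate

### A. The Linear Program and the Main Theorems

We use the feasibility problem of [1] with a finer mesh, a slightly different normalization, and $i'=\lceil\ln^2n\rceil$ in place of $i'=4$. The variable $\mu_j$ is the total mass of passwords with probability $j/n^2$.

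> **LPtest.** Accept if and only if there are $\mu_0,\dots,\mu_{n^2}\ge0$ with sum $1$ such that, for all $0\le k\le i'$,
> $$\Big|\sum_j\mu_j\,\mathrm{bpdf}(k,n-1,j/n^2)-\frac{(k+1)F_{k+1}}n\Big|\le\frac{2(k+1)\ln n}{\sqrt n}.$$

**Lemma 1.** *For $n\ge3$, LPtest rejects $n$ iid samples with probability at most $2(i'+1)e^{-(\ln n)^2/2}$.*

*Proof.* The mean of $(k+1)F_{k+1}/n$ is $\sum_ip_i\,\mathrm{bpdf}(k,n-1,p_i)$. Rounding the last argument to the mesh changes this sum by at most $1/n$. Replacing one sample changes $F_{k+1}$ by at most $2$, so McDiarmid's inequality [12] gives $\Pr[|F_{k+1}-\mathbb EF_{k+1}|>t]\le2e^{-t^2/(2n)}$. Take $t=\sqrt n\ln n$ and a union bound. ∎

Thus LPtest is $\delta$-sound if we let it accept all datasets below a size that depends only on $\delta$. Fix $\epsilon,\delta\in(0,1)$.

**Theorem 1.** *Let $\mathcal P$ be spread above $b$ and have floor $b$. Put $\rho^*=\frac2{3\pi}\sqrt{b/L}$.*

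*(a) If $\rho\ge(1+\epsilon)\rho^*$, then LPtest rejects with probability $1-o(1)$.*

*(b) If $\rho\le(1-\epsilon)\rho^*$, then every $\delta$-sound test rejects with probability at most $\delta+o(1)$.*

**Theorem 2.** *(a) Suppose that passwords of probability at most $N^{-2}$ have total mass bounded away from zero, and that all other intensities are at least $b$. If $\rho\ge e^{-(1-\epsilon)\sqrt{bL}}$, then LPtest rejects with probability $1-o(1)$.*

*(b) Let $\mathcal P$ be any distribution spread above $b$. If $\rho\le e^{-(1+\epsilon)\sqrt{bL}}$, then every $\delta$-sound test rejects with probability at most $\delta+o(1)$.*

An equal mixture of a CDF-Zipf distribution and a uniform distribution on $\lceil N^2\rceil$ other passwords meets the conditions on $\mathcal P$ in both parts of Theorem 2. Neither exponent can therefore be improved. The case $\rho=0$ follows from soundness, so the proofs assume $\rho>0$.

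### B. Duplicates as Gaussian Noise

Let $U_i$ be independent normal variables with mean $(1+\rho)x_i$, variance $2\rho x_i$ and density $\phi_i$. As in [10],
$$\mathbb E z^{Y_i}=\exp\big((1+\rho)x_i(z-1)+\rho x_i(z-1)^2\big)=\mathbb E e^{(z-1)U_i}.$$
Comparing coefficients gives
$$\pi_i(k)=\mathbb E\,\mathrm{poi}(k,U_i).\tag{2}$$
If the $U_i$ were never negative, the dataset would be an iid sample from a randomly perturbed distribution. Intuitively, a test succeeds only if it can establish that some intensities are negative.

Put $V(x)=(b-x)_+^2/(4b)$ for $x\ge0$. The normal moment generating function and density give
$$\mathbb E e^{-U_i/(2\rho)}\le e^{-x_i/(4\rho)},\tag{3}$$
$$\phi_i(x)\le(4\pi\rho b)^{-1/2}e^{-V(x)/\rho}\qquad(0\le x\le b\le x_i).\tag{4}$$
For (4), note that $(\xi-x)^2/\xi$ increases with $\xi\ge x$. Finally, define
$$\kappa=\frac{4\sqrt b}{3\pi},\qquad\text{so that}\qquad\rho^*=\frac{\kappa}{2\sqrt L}.$$

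### C. Detecting Duplicates

To show that the LP is infeasible, we find a function that is nonnegative on $[0,\infty)$ but has negative expectation on the $U_i$. The next lemma says how quickly it may oscillate before sampling noise hides the sign. The proof is in Appendix A.

**Lemma 2.** *Fix $\eta\in(0,1)$. Let $f$ be entire and nonnegative on $\mathbb R$, with*
$$|f(x)|\le e^{C\sqrt L}(1+|x|)^2\exp\big(2(1-\eta)\sqrt L\,|\operatorname{Im}\sqrt x|\big)\quad(x\in\mathbb C).\tag{5}$$
*Put $h(x)=xe^{-\eta x}f(x)$, and define $d_k$ by $e^{-\eta x}f(x)=\sum_{k\ge0}d_k\,\mathrm{poi}(k,x)$, with $d_{-1}=0$. Then*
$$\sum_k(k+1)|d_k|\le N^{1/2-\eta/3}\qquad\text{and}\qquad\mathbb E h(U_i)=\mathbb E[Y_id_{Y_i-1}].$$
*If also $\sum_i\mathbb E h(U_i)\le-N$, then LPtest rejects with probability $1-o(1)$.*

We build $f$ from the entire functions $w_{\sigma,t}(x)=\cos^2(\frac\sigma2\sqrt{x-t})$, where $\sigma>0$ and $0\le t\le b$. For real $x\ge t$ they lie in $[0,1]$. For real $x\le t$,
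$$\tfrac14e^{\sigma\sqrt{t-x}}\le w_{\sigma,t}(x)\le e^{\sigma\sqrt{t-x}}.\tag{6}$$
For complex $x$ we have $(\operatorname{Im}\sqrt{x-t})^2\le(\operatorname{Im}\sqrt x)^2+t$, so
$$|w_{\sigma,t}(x)|\le\exp\big(\sigma\sqrt b+\sigma|\operatorname{Im}\sqrt x|\big).\tag{7}$$

*Proof of Theorem 1(a).* Let $\omega(t)=\frac2{\pi b}\sqrt{b-t}$. Since $\int_x^b\sqrt{(t-x)(b-t)}\,dt=\frac\pi8(b-x)^2$, we have
$$\int_0^b\omega(t)\,dt=\kappa,\qquad V(x)=\int_0^b\sqrt{(t-x)_+}\,\omega(t)\,dt\quad(x\ge0).$$
Put $\rho_0=(1+\epsilon)\rho^*$ and $u_0=(\epsilon\kappa/8)^2<b/2$. Choose a constant integer $q$ with $\kappa\sqrt{b/q}\le u_0$. Let $t_j=jb/q$ and $\omega_j=\int_{t_j}^{t_{j+1}}\omega$. Rounding $t$ down to this grid gives
$$\sum_{j=0}^{q-1}\omega_j\sqrt{(t_j-x)_+}\le V(x)\quad(x\ge0),\qquad\sum_{j=0}^{q-1}\omega_j\sqrt{t_j}\ge\frac b4-u_0.$$
Define
$$f=w_{\epsilon\kappa/(2\rho_0),\,0}\prod_{j=0}^{q-1}w_{\omega_j/\rho_0,\,t_j}.$$
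By (7), condition (5) holds with $1-\eta=(1+\epsilon/2)/(1+\epsilon)$. By (6),
$$f(x)\le e^{V(x)/\rho_0}\quad(x\ge0),\qquad f(-u)\ge4^{-q-1}e^{(b/4+3u_0)/\rho_0}\quad(u\ge u_0).$$

Let $A=\exp\big(\frac b4(\rho_0^{-1}-\rho^{-1})\big)\ge1$. Using (4) and $V\le b/4$, every password satisfies
$$\mathbb E[h(U_i);\,U_i\ge0]\le CL^{1/4}A.$$
On the negative axis $h\le0$. At least $N/L^C$ passwords have $x_i\in[b,b+1/L]$. For these, and for $0\le u\le b$,
$$\phi_i(-u)\ge c\exp\Big(-\frac{(x_i+u)^2}{4\rho x_i}\Big)\ge c\,e^{-(b/4+u)/\rho}.$$
Integrating over $u\in[u_0,2u_0]$ gives $\mathbb E[h(U_i);\,U_i<0]\le-cAe^{u_0/\rho_0}$. Hence
$$\sum_i\mathbb E h(U_i)\le NA\big(CL^{1/4}-L^{-C}e^{c\sqrt L}\big)\le-N,$$
and Lemma 2 applies. ∎

*Proof of Theorem 2(a).* Put $\eta=\epsilon/3$, $\sigma=2(1-\eta)\sqrt L$ and $A=e^{\sigma\sqrt b}$. The function
$$f(x)=(1-x/\rho)^2\,w_{\sigma,b}(x)$$
satisfies (5). Also $f(0)\ge A/4$ and $f'(0)\le-2f(0)/\rho$. Thus $d_0=f(0)$ and $d_1\le(1-2/\rho)f(0)$.

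Suppose $x_i\le1/N$. Two or more users choose password $i$ with probability at most $x_i^2$, so Lemma 2 gives
$$\mathbb E h(U_i)\le x_ie^{-x_i}\big((1-\rho)d_0+2\rho d_1\big)+x_i^2\sqrt N\le-x_if(0)+x_i^2\sqrt N.$$
Together these passwords contribute at most $-cNA$.

Now suppose $x_i\ge b$. Negative values of $U_i$ contribute at most zero. On $[0,(1-\eta^2)b]$, (4) and (6) give
$$x(1-x/\rho)^2\phi_i(x)\le C\rho^{-5/2}e^{-c/\rho}\le C,\qquad w_{\sigma,b}(x)\le Ae^{-\sigma x/(2\sqrt b)}.$$
This interval contributes $O(A/\sigma)$. For larger $x$ we have $h(x)\le C\rho^{-2}A^\eta=o(A)$, because $(1-\eta)^2>1-\epsilon$. These passwords contribute at most $o(NA)$ in total, and Lemma 2 applies. ∎

### D. Hiding Duplicates

We imitate the duplicated dataset in two steps. We first replace each $U_i$ by a nonnegative variable, which may leave an error far above sampling noise. We then cancel that error by changing the intensities of a small fraction of the passwords.

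If $x_i\ge b$, let $\nu_i$ be the law of $\max(U_i,0)$. If $x_i<b$, let $\nu_i$ be the gamma law with the mean and variance of $U_i$. Put
$$\Delta_i=\pi_i-\mathrm{Poi}(\nu_i),\qquad\Delta=\sum_i\Delta_i,\qquad X=L^4,\qquad\tau=e^{-L^{1/4}}.$$
For $\rho\le1/4$, equations (1)–(3) give
$$\|\Delta_i\|\le2\,\mathbb E[e^{-2U_i};\,U_i<0]\le2e^{-x_i/(4\rho)}\qquad(x_i\ge b).\tag{8}$$

Let $m$ be the measure on $(0,X]$ with density $\sum_{i:x_i\ge b}\phi_i$. For a real sequence $a$ with all $|a_k|\le1$, write $g(x)=\sum_ka_k\,\mathrm{poi}(k,x)$. Call $a$ *admissible* if $g\ge0$ on $[0,X]$. For a fixed $\eta\in(0,1/4]$, put
$$J=\frac1N\int g\,dm+N^{-1/2-\eta},\qquad H=\tfrac12\sqrt{(1+2\eta)L}.$$
Constants below do not depend on $a$. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $\mathcal P$ be spread above $b$, and let $\rho=o(1)$. Suppose that*

*(i) $\sum_i\|\Delta_i\|\le\tau N$, and*

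*(ii) $|\langle a,\Delta\rangle|\le\tau\int g\,dm+N^{1/2-\eta}$ for every admissible $a$.*

*Then there are independent $U_i'\ge0$ such that Poisson counts with means $U_i'$ produce a frequency list within total variation distance $o(1)$ of the duplicated one. Every $\delta$-sound test rejects the duplicated list with probability at most $\delta+o(1)$.*

To verify (ii), we show that if $g$ is small where $m$ has mass, then it cannot be very large nearby. For bounded $\psi$ on $\mathbb R$ and $s=t_0+\mathrm iy$ with $y>0$, denote the Poisson integral by
$$\mathsf P[\psi](s)=\frac y\pi\int_{\mathbb R}\frac{\psi(t)}{(t-t_0)^2+y^2}\,dt.$$

**Lemma 4.** *Let $0<\alpha\le2b$, and let $v\ge0$ be even, bounded and continuous. Suppose that $m$ has density at least $NL^{-C}e^{-v(t)}$ at every point $\alpha+t^2\le X$. Fix $y_0>0$. For admissible $a$, $|s|<H$ and $\operatorname{Im}s\ge y_0$,*
$$|g(\alpha+s^2)|\le JL^{O(1)}\exp\big(4H\operatorname{Im}s+\mathsf P[v](s)\big).$$

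*Proof.* Let $Q(s)=g(\alpha+s^2)$. By (1), $|Q(s)|\le e^{2(\operatorname{Im}s)^2}$. On the real line put $\psi=\ln(1+|Q|/J)$, so that $0\le\psi\le L$. The function
$$\ln(|Q(s)|/J)-4H\operatorname{Im}s-\mathsf P[\psi](s)$$
is subharmonic and bounded above in the strip $0<\operatorname{Im}s<H$. Its boundary values on the real line are nonpositive. So are those on the upper edge, because $\ln(1/J)\le2H^2$. By the Phragmén–Lindelöf principle it is nonpositive throughout.

It remains to show that $\mathsf P[\psi](s)\le\mathsf P[v](s)+O(\ln L)$. Put $T=\sqrt{X-\alpha}$. The range $|t|>T$ contributes $O(LH/T)=o(1)$. For $|t|\le T$,
$$\psi(t)\le v(t)+\ln^+\frac1{|t|}+\ln\Big(1+\frac{|t|Q(t)e^{-v(t)}}J\Big).$$
The Poisson kernel is a probability density bounded by $1/(\pi y_0)$, so the second term contributes $O(1)$. Substituting $x=\alpha+t^2$ and using the density assumption gives
$$\int_{-T}^T|t|Q(t)e^{-v(t)}\,dt\le L^CJ.$$
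By Jensen's inequality, the third term contributes $O(\ln L)$. ∎

*Proof of Theorem 1(b).* Condition (i) follows from (8). If $\rho\le b/(4L)$, then (8) gives $\|\Delta\|=O(1)$, which implies (ii). So assume $\rho>b/(4L)$. Choose $\eta$ small enough that
$$\frac{(1-\eta)^{3/2}}{1-\epsilon}>\sqrt{1+2\eta}.\tag{9}$$

We first check that the density of $m$ at $x\in(0,X]$ is at least $NL^{-C}e^{-V(x)/\rho}$. Let $\xi=\max(b,x/(1+\rho))$. At least $N/L^C$ intensities lie in $[\xi,\xi+1/L]$. Each satisfies $|(1+\rho)x_i-x|\le(b-x)_++C\rho$, and so $\phi_i(x)\ge cX^{-1/2}e^{-V(x)/\rho}$.

Lemma 4 therefore applies with $\alpha=\eta b$ and $v=W/\rho$, where
$$W(t)=V(\alpha+t^2)=\frac{(\beta-t^2)_+^2}{4b},\qquad\beta=b-\alpha.$$
We have $0\le W(0)-W(t)\le\beta t^2/(2b)$. Integration by parts gives
$$\frac1\pi\int_{\mathbb R}\frac{W(0)-W(t)}{t^2}\,dt=\frac1{\pi b}\int_{-\sqrt\beta}^{\sqrt\beta}(\beta-t^2)\,dt=(1-\eta)^{3/2}\kappa=:\kappa'.$$
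Let $u\ge0$ and $y=\sqrt{\alpha+u}$. The identity $\frac1{t^2+y^2}=\frac1{t^2}-\frac{y^2}{t^2(t^2+y^2)}$ now yields
$$\mathsf P[W](\mathrm iy)\le\frac{\beta^2}{4b}-\kappa'y+\frac{\beta y^2}{2b}\le\frac b4+\frac u2-\kappa'y.$$
By (9), $(\kappa'/\rho-4H)y\ge c\sqrt L$. If $y<H$, Lemma 4 gives
$$|g(-u)|\le Je^{-c\sqrt L}\exp\Big(\frac b{4\rho}+\frac u{2\rho}\Big).\tag{10}$$
If $y\ge H$, then $u\ge L/5$, and (1) gives $|g(-u)|\le e^{2u}\le N^{-2}e^{u/(2\rho)}$. So (10) holds for all $u\ge0$.

Finally, $\langle a,\Delta_i\rangle=\mathbb E[g(U_i)-g(0);\,U_i<0]$. By (10) and (3), this has absolute value at most $2Je^{-c\sqrt L}$. Summing over at most $N/b$ passwords gives $|\langle a,\Delta\rangle|\le\tau NJ$, which implies (ii). Apply Lemma 3. ∎

*Proof of Theorem 2(b).* Choose $\eta$ with $\sqrt{(1+2\eta)(1+5\eta)}<1+\epsilon$. By (8), passwords with $x_i\ge b$ contribute $o(1)$ to $\sum_i\|\Delta_i\|$.

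For any $a$ bounded by $1$, let $M$ be the maximum of $|g^{(3)}|$ and $|g^{(4)}|$ on $I=[-\eta b,(1+\eta)b]$. We claim that
$$|\langle a,\Delta_i\rangle|\le Cx_i(\rho^2M+1/N)\qquad(x_i<b).\tag{11}$$
Let $\mu=(1+\rho)x_i$ and $\sigma^2=2\rho x_i$. The gamma law has third and fourth central moments $2\sigma^4/\mu$ and $3\sigma^4+6\sigma^6/\mu^2$. The normal law has $0$ and $3\sigma^4$. All four are $O(\rho^2x_i)$.

Expand $g$ to third order about $\mu$. The terms of order at most two cancel between the two laws, and the cubic terms contribute $O(\rho^2x_iM)$. Let $Z$ be either variable minus $\mu$. On $|Z|\le\eta b/2$, the remainder also contributes $O(\rho^2x_iM)$.

Differentiating $g$ takes differences of $a$, so (1) gives $|g^{(j)}(x)|\le2^je^{2\max(-x,0)}$ for real $x$. Put $\theta=\rho^{-1/2}$, which grows faster than $L$. On $|Z|>\eta b/2$, the remainder is at most
$$Z^4e^{2|Z|}\le N^{-1}(\cosh(\theta Z)-1).$$
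The gamma law has scale at most $2\rho\le1/(2\theta)$, so both laws satisfy $\mathbb E e^{\pm\theta Z}\le e^{\theta^2\sigma^2}=e^{2x_i}$. This part contributes $O(x_i/N)$, proving (11).

Since $M=O(1)$, (11) gives $\sum_i\|\Delta_i\|\le C(\rho^2N+1)$. This proves (i), and also proves (ii) when $\rho\le N^{-1/2}$.

Otherwise put $\alpha=(1+3\eta)b$ and consider $x\in[\alpha,X]$. At least $\sqrt\rho N/L^C$ intensities lie in $[x/(1+\rho),\,x/(1+\rho)+\sqrt\rho]$, and each has $\phi_i(x)\ge c/\sqrt{\rho X}$. So Lemma 4 applies with $v=0$. Every complex point within $2\eta b$ of $[0,b]$ has the form $\alpha+s^2$ with $\operatorname{Im}s\ge\sqrt{\eta b}$ and $|s|^2\le(1+5\eta)b$. Cauchy's estimates therefore give, for admissible $a$,
$$M\le JL^C\exp\big(2\sqrt{(1+2\eta)(1+5\eta)bL}\big).$$
Thus $\rho^2M\le Je^{-c\sqrt L}$. Summing (11) gives $|\langle a,\Delta\rangle|\le\tau NJ+C$, which implies (ii). Apply Lemma 3. ∎

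## IV. Applications to Password Datasets

### A. Choosing the Number of Constraints

A larger dataset does not by itself make a small LP sensitive to small rates.

**Proposition 1.** *Let $\mathcal P$ be CDF-Zipf, and run LPtest with a fixed $i'$. There is a constant $\rho_1>0$ such that it accepts with probability $1-o(1)$ whenever $\rho\le\rho_1$.*

*Proof.* Let $\mathcal H$ be the closed convex hull of the vectors $(\mathrm{poi}(k,x))_{k\le i'}$ for $x\ge0$. The intensity of a random user's password converges in law to a Pareto variable. Without duplicates, $((k+1)F_{k+1}/n)_{k\le i'}$ therefore converges in probability to the corresponding average $z\in\mathcal H$.

The point $z$ is interior. Otherwise a supporting hyperplane would give a nontrivial combination of $1,e^{-x},\dots,x^{i'}e^{-x}$ that vanishes on a half-line. The convex set of vectors produced by the LP comes within $o(1)$ of every point of $\mathcal H$, so it eventually contains a fixed ball about $z$. Adding one record changes each $F_k$ by at most $1$. With high probability, the duplicates therefore move the observed vector by $O(\rho)+o(1)$. ∎

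### B. The Effect on Guessing Curves

The iid source that imitates a duplicated dataset is easier to attack than the true one.

**Corollary 1.** *Let $\mathcal P$ be CDF-Zipf, let $\rho=\rho^*/2$, and let $G=\lfloor\gamma K\rfloor$ for fixed $\gamma\in(0,1)$. Consider any upper bound on $\lambda_G$ that is computed from the frequency list and has confidence $1-\delta$ on all iid samples. On the duplicated dataset, it exceeds $\lambda_G+c/\sqrt L$ with probability at least $1-\delta-o(1)$.*

*Proof.* Start with the top $G$ passwords. For each $1\le j\le\sqrt\rho N$, exchange password $G+1-j$ for password $G+j$ if the latter has the larger $U_i$. The difference of these two variables is normal with mean $-O(\sqrt\rho)$ and variance $\Theta(\rho)$, so the expected gain per pair is $\Omega(\sqrt\rho)$. By Chebyshev's inequality, with probability $1-o(1)$ the chosen $U_i$ sum to at least $(1+\rho)N\lambda_G+c\rho N$, while all the $U_i$ sum to $(1+\rho)N+o(\rho N)$.

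The construction in Appendix B, together with (3), gives
$$\mathbb E\sum_i|U_i'-U_i|\le K(\tau X+e^{-b/(4\rho)})=o(\rho N).$$
With probability $1-o(1)$, the distribution proportional to $(U_i')$ thus gives mass at least $\lambda_G+c\rho$ to its top $G$ passwords. Apply the confidence guarantee to this distribution, and then use Lemma 3. ∎

In this setting, a confidence interval designed for iid data either misses the true value or has width $\Omega(1/\sqrt{\ln N})$, except with probability $\delta+o(1)$.

For a sense of scale, the CDF-Zipf parameters quoted in [1] for Yahoo! give $b\approx0.085$ and $\rho^*\approx1.5\%$, or about a million records. By comparison, $N^{-1/2}\approx0.012\%$. This only illustrates the formula: here $b\ln N\approx1.5$, and we have not bounded the finite-sample error.

## V. Conclusion

For CDF-Zipf distributions with support proportional to the number of users, the feasibility check of Blocki and Liu becomes an asymptotically optimal test for independent duplication once it is given enough constraints and a fine mesh. Even then it misses order $N/\sqrt{\ln N}$ duplicates, as does every sound test on the frequency list. Ruling these out requires further assumptions or other information, such as account identifiers. It remains open to find numerical thresholds for datasets of realistic size, and to determine how much plaintext passwords and a cracking model can help.

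## References

[1] J. Blocki and P. Liu, "Towards a rigorous statistical analysis of empirical password datasets," IEEE S&P, 2023. arXiv:2105.14170.

[2] M. Hutter, "Testing independence of exchangeable random variables," arXiv:2210.12392, 2022.

[3] J. Bonneau, "The science of guessing: Analyzing an anonymized corpus of 70 million passwords," IEEE S&P, 2012.

[4] D. Wang, H. Cheng, P. Wang, X. Huang and G. Jian, "Zipf's law in passwords," IEEE Trans. Inf. Forensics Security, 2017.

[5] G. Valiant and P. Valiant, "Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," STOC, 2011.

[6] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," Ann. Statist., 2019.

[7] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," FOCS, 2013.

[8] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

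[9] B. Roos, "On the rate of multivariate Poisson convergence," J. Multivariate Anal., 1999.

[10] A. W. Kemp and C. D. Kemp, "An alternative derivation of the Hermite distribution," Biometrika, 1966.

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[12] C. McDiarmid, "On the method of bounded differences," Surveys in Combinatorics, 1989.

[13] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," Pacific J. Math., 1960.

## Appendix A: Proof of Lemma 2

**Coefficients.** The number $d_k/k!$ is the $k$th Taylor coefficient of $e^{(1-\eta)x}f(x)$. On the circle $|x|=R$, write $y=|\operatorname{Im}\sqrt x|$. Then $\operatorname{Re}x=R-2y^2$ and $2\sqrt L\,y-2y^2\le L/2$, so (5) gives
$$|e^{(1-\eta)x}f(x)|\le e^{C\sqrt L}(1+R)^2e^{(1-\eta)R}N^{(1-\eta)/2}.$$
Cauchy's estimate with $R=(k+1)/(1-\eta)$, followed by Stirling's formula, gives
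$$|d_k|\le e^{C\sqrt L}N^{(1-\eta)/2}(k+1)^3(1-\eta)^k.$$
This proves the stated coefficient bound. It also shows that $\sum_{k>L^2/2}|d_k|=o(1)$. The identity for $\mathbb E h(U_i)$ follows from (2) and $(k+1)\,\mathrm{poi}(k+1,x)=x\,\mathrm{poi}(k,x)$. Equation (1) justifies exchanging the sum and the expectation.

**The observed statistic is negative.** Let
$$Z=\sum_k(k+1)d_kF_{k+1}=\sum_iY_id_{Y_i-1}.$$
The terms of the last sum are independent and bounded by $N^{1/2-\eta/3}$, and term $i$ is nonzero with probability at most $x_i$. Thus $\operatorname{Var}Z=o(N^2)$, while $\mathbb EZ\le-N$. With probability $1-o(1)$ we have $Z\le-N/2$ and $N/2\le n\le3N$, and hence $Z/n\le-1/6$.

**Feasibility is impossible.** On this event, suppose that $(\mu_j)$ is feasible. The constraints and the coefficient bounds give
$$\frac Zn=\sum_j\mu_j\sum_{k\le i'}d_k\,\mathrm{bpdf}(k,n-1,j/n^2)+o(1).$$
For $p\le n^{-0.9}$, Le Cam's inequality [13] bounds the $\ell_1$ distance between the binomial law with parameters $(n-1,p)$ and the Poisson law of the same mean by $2np^2\le2n^{-0.8}$. For larger $p$, both laws give $\{0,\dots,i'\}$ probability at most $1/N$. Uniformly in $p=j/n^2$, the inner sum therefore equals
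$$e^{-\eta(n-1)p}f((n-1)p)+o(1).$$
Since $f\ge0$, we obtain $Z/n\ge-o(1)$, a contradiction. ∎

## Appendix B: Proof of Lemma 3

**Step 1: Constructing the iid source.** Let $\mathcal C\subset\ell_1$ be the convex cone of sequences $\mathrm{Poi}(\nu)$, where $\nu$ is a finite positive measure on $[0,X]$. By Hahn–Banach separation, the distance from a sequence $z$ to $\mathcal C$ is the supremum of $-\langle a,z\rangle$ over admissible $a$. Condition (ii) therefore gives such a measure $\nu$ with
$$\|\Delta+\tau\,\mathrm{Poi}(m)-\mathrm{Poi}(\nu)\|\le2N^{1/2-\eta}.$$
The entries of $\Delta$ sum to zero, so $\big||\nu|-\tau|m|\big|\le2N^{1/2-\eta}$. Also $\tau|m|=N^{1-o(1)}$. We rescale $\nu$ to have mass $\tau|m|$, which at most doubles the error bound.

For $x_i<b$, draw $U_i'$ from $\nu_i$. For $x_i\ge b$, start with $\max(U_i,0)$. If this value lies in $(0,X]$, replace it with probability $\tau$ by an independent draw from $\nu/|\nu|$. Call the result $U_i'$.

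Let $\pi_i'$ be the law of a Poisson count with mean $U_i'$, and put $E_i=\pi_i'-\pi_i$. Then $\sum_iE_i=\mathrm{Poi}(\nu)-\tau\,\mathrm{Poi}(m)-\Delta$. Using (i) as well,
$$\Big\|\sum_iE_i\Big\|\le CN^{1/2-\eta},\qquad\sum_i\|E_i\|\le C\tau N.\tag{12}$$
Given the $U_i'$ and the number of records, the new counts are those of an iid sample from the distribution proportional to $(U_i')$. A $\delta$-sound test rejects them with probability at most $\delta$. It remains to compare the two frequency lists.

**Step 2: Truncating.** If $x_i>4X$, then (3) gives $\Pr[U_i\le X]\le e^{-X/(2\rho)}$. Together with (8), this shows that such passwords contribute $o(1)$ to $\sum_i\|E_i\|$. We replace $\pi_i'$ by $\pi_i$ for them.

For the other passwords, $\sum_i\mathbb E[2^{Y_i}-1]\le Ne^{CX}$ under either family of laws. Indeed, the summand is $e^{(1+2\rho)x_i}-1$ under $\pi_i$. Under $\pi_i'$ it is at most $\mathbb E e^{U_i}+e^X$ if $x_i\ge b$, and at most $e^{4x_i}-1$ otherwise. With probability $1-o(1)$, none of these counts exceeds $D=\lceil L^5\rceil$. We move their mass above $D$ to $0$.

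These changes cost $o(1)$ in total variation and preserve (12). Now, whenever $E_i\ne0$, both $\pi_i$ and $\pi_i'$ are supported on $\{0,\dots,D\}$.

**Step 3: Smoothing.** Identify a count $k\ge1$ with the unit vector $e_k$, and the count $0$ with $e_0=0$. The frequency list is the sum of these vectors. For $t\in[0,1]$ let $\pi_i^t=\pi_i+tE_i$. Let $\Pi^t$ be the convolution of all the $\pi_i^t$, and let $\Pi^t_{-i}$ omit factor $i$. Write $\nabla_k=\delta_{e_k}-\delta_0$, where $\delta_z$ is a point mass. We claim that, for $k,l\le D$,
$$\|\nabla_k*\Pi^t\|\le\frac{L^C}{\sqrt N},\qquad\|\nabla_k*\nabla_l*\Pi^t_{-i}\|\le\frac{L^C}N.\tag{13}$$

Fix $k<D$ and put $\xi=\max(b,k/(1+\rho))$. At least $N/(2L^{C_0})$ passwords $j$ have $x_j\in[\xi,\xi+1]$. For such a password, each of the counts $k$ and $k+1$ can be obtained with $B_j=\lfloor\rho x_j\rfloor$ and a nonnegative value of $A_j$ within $O(1)$ of its mean. Stirling's formula gives $\pi_j(k),\pi_j(k+1)\ge c/D$. By (12), only $O(\tau ND)$ passwords have $\|E_j\|>c/(2D)$. So for $M=\lfloor N/(8L^{C_0})\rfloor$, at least $2M+1$ passwords satisfy
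$$\pi_j^t(k),\ \pi_j^t(k+1)\ge\frac c{2D}\qquad\text{for all }t.$$

Take $M$ of them. Each count can be generated by tossing, with probability $c/D$, a fair coin between $k$ and $k+1$, and otherwise drawing from a residual law. The number $R$ of coins tossed is binomial with parameters $(M,c/D)$. A sum of $R$ fair coins is within $\ell_1$ distance $2/\sqrt{R+1}$ of its shift by one. Shifting by $e_{k+1}-e_k$ thus changes the convolution of these $M$ laws by at most
$$2\,\mathbb E(R+1)^{-1/2}\le2\big(\mathbb E(R+1)^{-1}\big)^{1/2}\le2\sqrt{D/(cM)}.$$
For two such differences, use two disjoint sets of $M$ passwords that avoid $i$, and multiply the bounds. Convolving with the remaining laws does not increase the norm. Each $\nabla_k$ is a sum of at most $D$ consecutive differences, so (13) follows.

**Step 4: Interpolating.** The product rule gives
$$\frac{d}{dt}\Pi^t=\sum_iE_i*\Pi^t_{-i}=\Big(\sum_iE_i\Big)*\Pi^t+\sum_iE_i*(\delta_0-\pi_i^t)*\Pi^t_{-i}.$$
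A signed measure $E$ of total mass zero on $\{e_0,\dots,e_D\}$ equals $\sum_kE(k)\nabla_k$. Hence (12) and (13) give
$$\|\Pi^1-\Pi^0\|\le\frac{L^C}{\sqrt N}\Big\|\sum_iE_i\Big\|+\frac{2L^C}N\sum_i\|E_i\|\le L^{O(1)}(N^{-\eta}+\tau)=o(1).$$
The two frequency lists are therefore within total variation distance $o(1)$. ∎
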